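# Near-optimal Communication Gaps for Decentralized Aggregation: An Asymptotic Solution of the Social Golfer Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-based aggregation for federated learning splits $n=gs$ users into $g$ groups of size $s$ in every iteration. It seeks a long gap between two meetings of the same pair. The longest possible gap, $T(g,s)$, is the answer to the Social Golfer Problem. Counting gives $T(g,s)\le (n-1)/(s-1)$, and $T(g,s)=1$ once $s>g$. For arbitrary $g$, earlier constructions approach the counting bound only when $s$ is at most a small power of $g$. In this paper, we prove that

$$T(g,s)=\frac{n-1}{s-1}-O(g^{0.525})\qquad\text{for all } 2\le s\le g-4g^{0.525}.$$

The implied constant is absolute, and there is no arithmetic condition on $g$ or $s$. We also show that the counting bound remains asymptotically tight whenever $g-s$ is large compared with the gaps between primes up to $g$. The endpoint $s=g$, which we do not settle, is the problem of mutually orthogonal Latin squares. All our schedules are built deterministically in polynomial time.

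## I. Introduction

Sites that train a model without a central server must exchange messages with each other. Every exchange tells the receiver something about the sender's data. Jeon, Ferdous, Rahman and Walid [1] proposed limiting this exposure through the communication pattern. In each iteration of their ADMM-based protocol, the users are split into groups of equal size, and individual messages stay within a group. The central parameter is the *gap*, the number of iterations before two users can meet again.

Their work raises a basic question: how large can the gap be, and can a pattern with nearly that gap be found efficiently? They connect this question to resolvable designs and to the unsolved Social Golfer Problem. They then build groups with a randomized heuristic that has no guarantee on the gap.

The hard case is that of large groups. If the number of groups $g$ is a prime power, the parallel lines of an affine plane give $g$ rounds for every group size $s\le g$. For other $g$, no plane of order $g$ is known. Orthogonal Latin squares serve as a substitute for $s$ up to about $g^{1/14.8}$ [10], and the general existence theorems for designs [7]–[9] require far smaller $s$. To our knowledge, even the leading term of the maximum gap was unknown in the rest of the range.

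We start from a plane that is slightly too small, so that a parallel class has fewer than $g$ lines. We obtain the missing groups from lines in a few reserved directions. Our contributions are the following.

- We determine the maximum gap within $O(g^{0.525})$ for every $g$ and every $2\le s\le g-4g^{0.525}$. For small groups the error is also $O(s^2\log g)$ (Theorem V.1).
- We determine it asymptotically whenever $g-s$ is much larger than the largest prime gap up to $g$ (Theorem V.2).
- For $s$ up to about $g/2$, we give a closed-form schedule in which each user computes its own group (Algorithm 1). For 100,000 users in groups of 100, it has gap 994, against an upper bound of 1,010.
- We obtain $(1/2-o(1))g$ mutually orthogonal, almost square Latin rectangles of every order $g$. We also extend the construction from pairs to larger sets of users (Section III-D).

These are results about the gap itself. In [1], a gap of $t$ is argued to protect the local models for $2t-1$ iterations. That argument counts equations and unknowns and sets aside the published group sums. We neither use nor confirm it.

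## II. The Maximum Gap

### A. Schedules and Gaps

Throughout, there are $n=gs$ users, with $g,s\ge2$.

**Definition II.1 (Schedule).** A *round* is a partition of the users into $g$ groups of size $s$. A *schedule* is a list of rounds in which no two users share a group more than once. The maximum length of a schedule is $T(g,s)$.

**Definition II.2 (Gap).** An infinite sequence of rounds has gap at least $t$ if every $t$ consecutive rounds form a schedule.

**Lemma II.1.** *The largest possible gap is $T(g,s)$, and*

$$T(g,s)\le\frac{n-1}{s-1}=g+\frac{g-1}{s-1}.$$

*If $s>g$, then $T(g,s)=1$.*

*Proof.* Repeating a schedule of length $t$ cyclically gives gap at least $t$, and the converse holds by definition. A user meets $s-1$ new partners per round, which gives the inequality. If $s>g$, every group of a second round contains two users from one group of the first. ∎

At the boundary, $T(g,g)=N(g)+2$, where $N(g)$ is the maximum number of mutually orthogonal Latin squares of order $g$ (see [4, Lemmas 3 and 4]).

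### B. Groups on Lines

We represent users by distinct points $(x,y)$. The integer $x$ is the *column*, and $y\in\mathbb Z_P$. For $m,c\in\mathbb Z_P$, the *line* $\ell(m,c)$ of slope $m$ and intercept $c$ consists of the points $(x,mx+c)$.

**Lemma II.2.** *Suppose the difference of any two distinct columns is invertible modulo $P$. If the groups of a family lie on pairwise different lines, then no two users share two of these groups.*

*Proof.* Two points in the same column lie on no common line. Two points in different columns determine $m$, and then $c$. ∎

### C. Two Facts from Number Theory

**Fact 1** (Baker, Harman and Pintz [5]). For all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime.

**Fact 2** (Iwaniec [6]). There is an absolute integer $C_0$ such that any $C_0s^2$ consecutive integers include one with no prime factor below $2s$.

Iwaniec proves that a run of consecutive integers, each divisible by one of $r\ge2$ given primes, has length $O(r^2\log^2r)$. Fact 2 follows because there are $O(s/\log s)$ primes below $2s$.

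## III. Group Construction by Displacement

Call an integer $P>1$ *rough* if it has no prime factor below $2s$. In particular, every prime $P\ge2s$ is rough. This section uses the columns $1,\dots,2s$ and a rough modulus, so Lemma II.2 applies.

### A. The Displacement Algorithm

Let $g=P+d$, with $P$ rough and $0\le d<P$. Fix any set $R\subset\mathbb Z_P$ of $d$ *reserved slopes*. There are two kinds of users:

- *hosts* $(x,y)$, for $1\le x\le s$ and $y\in\mathbb Z_P$;
- *guests* $(x+s,\,rx)$, for $1\le x\le s$ and $r\in R$.

Each $x\le s$ is invertible modulo $P$, so these are $gs$ distinct points. *Team* $x$ consists of the $P$ hosts in column $x$ and the $d$ guests in column $x+s$.

> **Algorithm 1: Displacement**
>
> For each slope $m\in\mathbb Z_P\setminus R$, output one round as follows.
>
> 1. For each $c\in\mathbb Z_P$, form a group from the $s$ hosts on $\ell(m,c)$.
> 2. Let each guest $(x+s,rx)$ take the place of the host $(x,\,rx-ms)$.
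> 3. For each $r\in R$, form a group from the displaced hosts $(x,\,rx-ms)$, $1\le x\le s$.

The users need no shared random seed. A host $(x,y)$ is displaced in round $m$ exactly when $(y+ms)/x\in R$.

### B. Proof of Correctness

**Theorem III.1.** *Algorithm 1 outputs a schedule of $P-d$ rounds. Its groups lie on pairwise different lines, and each contains one member of every team. In particular, $T(g,s)\ge g-2d$.*

*Proof.* Fix $m$. Each guest displaces the host obtained from it by subtracting $(s,ms)$. Hence different guests displace different hosts. A guest and the host it displaces belong to the same team and lie on the same line of slope $m$. After Step 2, each of the $P$ groups therefore still lies on its line and has one member of every team. Step 3 partitions the displaced hosts into $d$ more groups, each with one member of every team. This gives a round.

The group formed for $r$ in round $m$ lies on $\ell(r,-ms)$. Its slope is reserved, so Step 1 never uses this line. Since $s$ is invertible, the line determines both $r$ and $m$. Thus no line is used twice, and Lemma II.2 applies. ∎

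We will also need teams of slightly different sizes. A *partial round* is a family of disjoint groups of size $s$. The users that it does not cover *sit out*.

**Lemma III.2.** *Let $a=P+d$, with $P$ rough and $d\ge0$. Take $s$ disjoint sets, each of size $a$ or $a+1$. There are at least $a-2d-1$ partial rounds on their union such that:*

1. *no pair meets twice, and each group has one member from every set;*
2. *in each partial round, exactly one member of every set of size $a+1$ sits out, and nobody else does;*
3. *nobody sits out twice.*

*Proof.* We may assume $d+1<P$, since otherwise there is nothing to prove. Run Algorithm 1 with $d+1$ reserved slopes, one of which is $r_0$, and make two changes. Include the guest $(x+s,r_0x)$ only if set $x$ has size $a+1$. Let the hosts displaced by these particular guests sit out.

This gives $P-d-1$ partial rounds, and the proof of Theorem III.1 gives the first two properties. The host of a larger team $x$ that sits out in round $m$ is $(x,r_0x-ms)$. It is different for different $m$. ∎

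### C. Adding Rounds inside the Teams

Algorithm 1 never groups two members of one team. The unused pairs are worth about $g/(s-1)$ rounds, which matters when $s$ is small. We cannot simply schedule each team separately, because $s$ need not divide $g$. Instead, we arrange that the users left over in the different teams lie on unused lines.

Put $a_i=\lfloor g/s^i\rfloor$. When there is a rough integer at most $a_i$, write the largest one as $a_i-\delta_i$.

**Theorem III.3.** *Let $j\ge0$. Suppose that $\delta_0,\dots,\delta_j$ are defined and $2\delta_0+j\le g$. Then*

$$T(g,s)\ \ge\ \frac{n-1}{s-1}-\frac{2g}{s^{j+1}}-3\sum_{i=0}^{j}\delta_i-j(s+2).\tag{1}$$

*Proof.* Let $P=g-\delta_0\ge g/2$. Since $a_j\ge2s$, we have $s^j<P$. The slopes $s,s^2,\dots,s^j$ are therefore distinct modulo $P$. Choose $\delta_0$ reserved slopes different from them, which is possible because $\delta_0+j\le P$.

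Run Algorithm 1 and discard the rounds of slopes $s,\dots,s^j$. This leaves $a_0-2\delta_0-j$ rounds, and every line with a discarded slope is unused. In each team $x$, give the host $(x,y)$ the label $y\in\{0,\dots,P-1\}$. Give the guests the labels $P,\dots,g-1$.

*Partial rounds on the labels.* Fix a level $i$ with $1\le i\le j$, and let $u_i=g\bmod s^i$. For $0\le u<s^i$, the class of labels congruent to $u$ modulo $s^i$ has size $a_i+1$ if $u<u_i$, and size $a_i$ otherwise. Every class modulo $s^{i-1}$ is a union of $s$ such classes.

Apply Lemma III.2 within all classes modulo $s^{i-1}$ simultaneously. We obtain partial rounds $\pi_{i,y}$ on the labels, for $0\le y<\rho_i:=a_i-2\delta_i-1$. Nobody sits out twice at this level. By permuting the labels within each class modulo $s^i$, we can therefore arrange that the labels sitting out of $\pi_{i,y}$ are exactly

$$ys^i+u,\qquad 0\le u<u_i.$$

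Two labels that meet at level $i$ are congruent modulo $s^{i-1}$ but not modulo $s^i$. So no pair of labels meets at two different levels.

*Full rounds.* Take any integer $y\ge0$ with

$$y+s\le\min\{\rho_i,\lfloor P/s^i\rfloor\}.$$

Let team $x$ follow $\pi_{i,\,y+x-1}$. The users who sit out have labels below $P$, so they are the hosts

$$\bigl(x,\ (y+x-1)s^i+u\bigr),\qquad 1\le x\le s,\quad 0\le u<u_i.$$

For fixed $u$, these $s$ hosts lie on $\ell(s^i,(y-1)s^i+u)$. Making each such set a group completes the round.

The numbers $ys^i+u$ are distinct and lie in $[0,P)$, so none of these lines is used twice. Lemma II.2 now shows that no pair from different teams meets twice in the whole construction. Members of one team meet only through the partial rounds $\pi_{i,y}$, each of which that team follows at most once. Hence all the rounds together form a schedule.

*Counting.* Since $\lfloor P/s^i\rfloor\ge a_i-\delta_0/s^i-1$, level $i$ contributes at least $a_i-2\delta_i-\delta_0/s^i-s$ rounds. The total is at least

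$$\sum_{i=0}^j(a_i-2\delta_i)-\delta_0-j(s+1).$$

Finally, $\sum_{i\ge0}g/s^i=n/(s-1)$. Therefore $\sum_{i=0}^ja_i\ge n/(s-1)-2g/s^{j+1}-j$, and (1) follows. ∎

### D. Two Further Consequences

An $r\times g$ *Latin rectangle* on $g$ symbols has no repeated symbol in any row or column. Two such rectangles are *orthogonal* if superimposing them repeats no ordered pair.

**Corollary III.4.** *For every large $g$, there are $g/2-O(g^{0.525})$ mutually orthogonal Latin rectangles with $g$ columns and at least $g-2g^{0.525}$ rows.*

*Proof.* Choose a prime $P\in[g-g^{0.525},g]$ and apply Theorem III.1 with $s=\lfloor P/2\rfloor$. Index rows by rounds and columns by members of team 1. For $2\le x\le s$, let the $(m,v)$ entry of rectangle $x$ be the member of team $x$ grouped with $v$ in round $m$. Each row is a permutation of team $x$. A repetition in a column, or in a superposition, would make some pair meet twice. ∎

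The next result forbids repeated meetings of $\tau$ users instead of two.

**Theorem III.5.** *Let $p$ be a prime with $2s\le p\le g<2p$, and let $2\le\tau\le s$. There are $(2p-g)p^{\tau-2}$ rounds in which no $\tau$ users share a group twice.*

*Proof.* Use the hosts of Algorithm 1 with $P=p$, and the guests $(x+s,rx^{\tau-1})$ for $r\in R$, where $|R|=g-p$. Index the rounds by the polynomials $f$ over $\mathbb F_p$ of degree below $\tau$ such that $f(0)=0$ and the coefficient of $x^{\tau-1}$ is not in $R$.

In round $f$, first group the hosts along the graphs of the polynomials $f+c$. Each guest then displaces the host of its team on the same graph. For fixed $r$, the displaced hosts form a group on the graph of

$$rx^{\tau-1}+f(x)-f(x+s).$$

This polynomial has coefficient $r$ at $x^{\tau-1}$. It also determines $f$, since $\deg f<p$ and $f(0)=0$. So all groups lie on graphs of different polynomials of degree below $\tau$. Two such graphs share at most $\tau-1$ points. ∎

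The counting bound for this problem is $\binom{n-1}{\tau-1}/\binom{s-1}{\tau-1}$. By Fact 1, Theorem III.5 attains it asymptotically when $\tau$ is fixed, $s\to\infty$ and $s\le0.49g$.

## IV. Group Construction for Large Groups

Displacement needs $2s$ columns, so it stops near $s=g/2$. For larger groups, we place the users in the plane $\mathbb F_p^2$, where $p$ is prime and $g=p+d$. Each round will use all $p$ lines of one slope, together with $d$ parallel lines of a reserved slope.

### A. Balancing the Groups by a Flow

Let $C_1$ be a sufficiently large absolute constant. In this subsection, assume

$$C_1\sqrt p\,\ln p\le d\le p/10,\qquad 0.45p\le s\le p-d.\tag{2}$$

These conditions force $p$ to be large, and they give $n\le p^2-d^2$. Put $k=\lfloor n/p\rfloor$, so that $0.45p\le k<p$.

Choose a set $K\subset\mathbb F_p$ of size $k$ that is a union of at most two intervals and contains all integers in $[0,p/3]\cup[p/2,7p/12]$. This is possible since $5/12<0.45$. We have

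$$|K\cap(K+h)|\ge p/13\qquad\text{for all }h\in\mathbb F_p.\tag{3}$$

Indeed, by symmetry we may take $0\le h\le p/2$. The intersection contains the integers of $[p/4,p/3]$ if $h\le p/4$, and those of $[p/2,7p/12]$ otherwise.

The users are the points of $K\times\mathbb F_p$, together with $n-kp$ points of one further column. Every line $\ell(m,c)$ contains $k$ or $k+1$ users.

**Definition IV.1 (Bundle and Balanced Difference).** A *bundle* is a set of $d$ lines with a common slope and consecutive intercepts. Put $D=5\ln^2p$. A nonzero $z\in\mathbb F_p$ is *balanced* if, for every interval $I$ of $d$ consecutive residues,

$$\Bigl|\,\#\{x\in K: zx\in I\}-dk/p\,\Bigr|\le D.$$

**Lemma IV.1.** *At least $p/2$ elements of $\mathbb F_p$ are balanced.*

*Proof.* Write $\widehat A(\xi)=\sum_{a\in A}\exp(2\pi i a\xi/p)$. For an interval $A$ and $0<|\xi|<p/2$, summing the geometric series gives $|\widehat A(\xi)|\le p/(2|\xi|)$. Hence

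$$\sum_{\xi\ne0}|\widehat I(\xi)|\le p\ln p,\qquad \sum_{\xi\ne0}|\widehat K(\xi)|\le2p\ln p.$$

By Fourier inversion, the deviation in Definition IV.1 is at most

$$E(z)=\frac1p\sum_{\xi\ne0}|\widehat I(\xi)|\,|\widehat K(z\xi)|.$$

This quantity does not depend on the position of $I$. The two estimates give $\sum_{z\ne0}E(z)\le2p\ln^2p$. So $E(z)>D$ for at most $2p/5$ values of $z$, leaving at least $p-1-2p/5\ge p/2$ balanced values. ∎

**Lemma IV.2.** *Suppose $m-r$ is balanced, and take any bundle of slope $r$. There is a round with one group on each line of slope $m$ and one group on each line of the bundle.*

*Proof.* Put $\varepsilon=d/p$, so that $n/p=(1+\varepsilon)s$. The implied constants below are absolute and independent of $C_1$.

Form a bipartite graph. Its left vertices $b$ are the lines $\ell(m,b)$, and its right vertices $c$ are the lines $\ell(r,c)$ of the bundle. Join two lines if their intersection is a user. Thus the edges correspond to the users on the bundle.

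Let $\sigma_b$ be the number of users on $\ell(m,b)$ minus $s$. Then

$$\sigma_b=\varepsilon s+O(1),\qquad \sum_b\sigma_b=n-ps=ds.$$

It suffices to find a subgraph with degree $\sigma_b$ at each left vertex $b$ and degree $s$ at each right vertex. The users in that subgraph join their bundle lines, and all other users join their lines of slope $m$. We first construct such a subgraph fractionally.

The lines $b$ and $c$ meet in the column $x$ given by $(m-r)x=c-b$. Since $m-r$ is balanced,

$$\deg b=(1+\varepsilon)\varepsilon s+O(D).$$

Also, $\deg c=(1+\varepsilon)s+O(1)$. By (3), any two right vertices have at least $p/13$ common neighbours.

Give each edge at $b$ the weight $\sigma_b/\deg b$. Since $\varepsilon s\ge0.45d$, every weight equals

$$\frac1{1+\varepsilon}+O(D/d).\tag{4}$$

The total at each left vertex is correct. The total at a right vertex $c$ is $s+\eta_c$, where $\eta_c=O(pD/d)$ and $\sum_c\eta_c=0$.

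For each unordered pair $\{c,c'\}$, transfer the signed amount $(\eta_c-\eta_{c'})/d$ from $c$ to $c'$. To do so, divide it equally among their common neighbours $b$, subtract each share from the edge $bc$, and add it to $bc'$. The left totals do not change. The vertex $c$ loses $\sum_{c'}(\eta_c-\eta_{c'})/d=\eta_c$, so its total becomes exactly $s$.

Each edge changes by at most $26\max_c|\eta_c|/p=O(D/d)$, so (4) still holds. By (2), $D/d\le5\varepsilon/C_1^2$. Moreover, $1/2\le1/(1+\varepsilon)\le1-\varepsilon/2$. For large $C_1$, all weights therefore lie in $[0,1]$. The prescribed degrees are integers, so the integrality theorem for network flows gives the required subgraph. ∎

**Theorem IV.3.** *Under (2), $T(g,s)\ge g-7d$.*

*Proof.* Put $J=\lfloor p/d\rfloor\le d$. Each slope has $J$ disjoint bundles. We maintain a set $U$ of slopes that have not yet received a bundle, initially $\mathbb F_p$, and a set $R$ of reserved slopes, initially empty.

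While $|U|\ge4J$, choose a slope $r\notin R$ and $J$ slopes $m\in U$ for which $m-r$ is balanced. Give these slopes disjoint bundles of slope $r$, remove them from $U$, and add $r$ to $R$.

This choice is always possible. At every stage, $|R|\le p/J\le2d\le p/5$. By Lemma IV.1, each $m\in U$ has at least $p/4$ suitable slopes $r\notin R$. Hence some $r\notin R$ suits at least $|U|/4\ge J$ members of $U$.

At the end, at least $p-4J-2d\ge g-7d$ slopes have a bundle and are not reserved. Apply Lemma IV.2 to each of them. No line is used twice, so the rounds form a schedule by Lemma II.2. ∎

### B. Groups of Almost the Largest Size

The flow argument needs $d$ to exceed $\sqrt p$. When $s$ is very close to $g$, few points of the plane are missing, and we can instead choose the reserved lines to fit around them.

**Theorem IV.4.** *Let $s<g$, and let $p$ be a prime with $(g+s)/2\le p\le g$. Put*

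$$d=g-p,\qquad e=p-s,\qquad u=e-d,$$

$$v=u+\lfloor de/p\rfloor,\qquad J=\left\lfloor\frac{e}{2v+1}\right\rfloor.$$

*Then*

$$T(g,s)\ \ge\ p-\left\lceil\frac p{J+1}\right\rceil\ \ge\ g-3d-1-\frac{p(2u+1)}{e}.$$

*Proof.* Note that $u\ge0$ and $0<e<p$. The second inequality follows from $J+1>e/(2v+1)$ and $v\le u+de/p$. The first is trivial if $J=0$, so assume $J\ge1$.

Write $de=wp+L$ with $0\le L<p$. Then $v=u+w$ and $p^2-n=pu+de=vp+L$. Let the users be all points of $\mathbb F_p^2$ except the columns $1,\dots,v$ and the points $(0,y)$ with $0\le y<L$.

For $0\le i<d$, define the *window* $W_i=\{ie,\dots,ie+e-1\}$ modulo $p$. A residue $b\in\{0,\dots,p-1\}$ lies in $\nu(b)$ windows, where $\nu(b)=w+1$ if $b<L$ and $\nu(b)=w$ otherwise. Every line $\ell(m,b)$ therefore contains exactly

$$p-u-\nu(b)=s+d-\nu(b)\tag{5}$$

users.

For $0\le i<d$ and $1\le j\le J$, choose $c_{ij}$ among the first $e-Jv$ residues of $W_i$, with all choices distinct. Each pair $(i,j)$ has $e-Jv\ge J(v+1)$ options. Each residue is an option for at most $J(w+1)\le J(v+1)$ pairs. So the choices exist by Hall's theorem.

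Reserve the multiples of $J+1$ in $\{0,\dots,p-1\}$. For each other slope $m$, choose $j\in\{1,\dots,J\}$ such that $r=m+j$ is reserved modulo $p$. We build one round for $m$.

The point of $\ell(r,c_{ij})$ in column $x$ lies on $\ell(m,c_{ij}+jx)$. For $0\le x\le v$, this intercept belongs to $W_i$. All missing points lie in these columns. Hence the intersections of $\ell(r,c_{ij})$ with the lines $\ell(m,b)$, $b\notin W_i$, are all users. There are $p-e=s$ of them, and we make them a group.

The $d$ groups obtained in this way lie on different parallel lines, so they are disjoint. Together they take $d-\nu(b)$ users from $\ell(m,b)$. By (5), exactly $s$ users remain on that line, and we make them a group. This completes the round.

A reserved line $\ell(r,c_{ij})$ determines $j$, and hence $m=r-j$. So no line is used twice, and we obtain a schedule with one round per unreserved slope. ∎

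## V. Near-optimal Communication Patterns

We now combine the constructions.

**Theorem V.1.** *There is an absolute constant $C$ such that, whenever $2\le s\le g-4g^{0.525}$ and $n=gs$,*

$$\frac{n-1}{s-1}-C\min\{g^{0.525},\ s^2\ln g\}\ \le\ T(g,s)\ \le\ \frac{n-1}{s-1}.$$

*A schedule attaining the lower bound can be constructed deterministically in time polynomial in $n$.*

*Proof.* The upper bound is Lemma II.1. By enlarging $C$, we may assume that $g$ exceeds any given absolute constant.

*Case 1: $s^2\ln g\le g^{0.525}$.* Let $j\ge0$ be largest with $g/s^j\ge2C_0s^2$. Then $j\le\log_2g$, and Fact 2 gives $\delta_i<C_0s^2$ for all $i\le j$. Theorem III.3 applies, and the total loss in (1) is $O(s^2\ln g)$.

*Case 2: $s^2\ln g>g^{0.525}$ and $s\le0.45g$.* Let $j\ge0$ be largest with $g/s^j\ge g^{0.525}$. If $j\ge1$, then $s\le g^{0.475}$. So $j(s+2)=O(g^{0.475}\ln g)$ whatever the value of $j$.

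For each $i\le j$, Fact 1 gives a prime in $[a_i-a_i^{0.525},a_i]$. This prime is at least $2s$: for $i=0$ because $s\le0.45g$, and for $i\ge1$ because $s\le g^{0.475}$. It is therefore rough, and

$$\sum_{i=0}^j\delta_i\le g^{0.525}\sum_{i\ge0}2^{-0.525i}\le4g^{0.525}.$$

Theorem III.3 again applies, with total loss $O(g^{0.525})$.

*Case 3: $s>0.45g$.* By Fact 1, there is a prime $p=g-d$ with $g^{0.525}\le d\le2g^{0.525}$. Then $s\le g-2d=p-d$, and (2) holds. Theorem IV.3 gives at least $g-14g^{0.525}$ rounds. The upper bound is at most $g+3$.

For the running time, the primes, rough integers and balanced differences can all be found by direct search. Theorem III.3 is then explicit. Theorem IV.3 needs its greedy selection and one maximum-flow computation per round. ∎

The remaining range is governed by the spacing of the primes. Let $\Delta(g)$ be the largest difference between two consecutive primes of which the smaller is at most $g$.

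**Theorem V.2.** *If $g\to\infty$, $s\ge2$ and $(g-s)/\Delta(g)\to\infty$, then*

$$T(g,s)=(1-o(1))\,\frac{n-1}{s-1}.$$

*Such schedules can be constructed deterministically in polynomial time.*

*Proof.* By Theorem V.1, we may assume $g-s<4g^{0.525}$. The upper bound is then $g+O(1)$. Let $p$ be the least prime that is at least $(g+s)/2$. Then $p\le(g+s)/2+\Delta(g)\le g$ for large $g$.

In Theorem IV.4, we have $u\le2\Delta(g)$, $e\ge(g-s)/2$ and $d\le2g^{0.525}$. That theorem gives $g-o(g)$ rounds. Its construction needs only one bipartite matching. ∎

## VI. Evaluation

We check whether the explicit bounds are useful at moderate sizes. Table I lists proved values computed from the formulas; no experiments are involved. None of the values of $g$ is a prime power. The greedy column is the guarantee $\lfloor n/(s(s-1))\rfloor$ of [3], which need not be the best known value for an individual instance.

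**Table I. Guaranteed gaps**

| Users $n$ | Size $s$ | Groups $g$ | Greedy [3] | This paper | Upper bound | Construction |
|---|---|---|---|---|---|---|
| 300 | 10 | 30 | 3 | 28 | 33 | Theorem III.1, $P=29$ |
| 5,100 | 50 | 102 | 2 | 100 | 104 | Theorem III.1, $P=101$ |
| 10,120 | 92 | 110 | 1 | 90 | 111 | Theorem IV.4, $p=101$ |
| 100,000 | 100 | 1,000 | 10 | 994 | 1,010 | Theorem III.1, $P=997$ |

The guarantee of Theorem IV.3 applies only to large instances, because of the constant $C_1$.

## VII. Related Work

For fixed $s$ and sufficiently large $n$, exact results are available. Ray-Chaudhuri and Wilson [7] attain the counting bound when $n\equiv s\pmod{s(s-1)}$, and Keevash [8] treats resolvable decompositions in much greater generality. These results are sharper than ours where they apply. Their thresholds grow rapidly with $s$: even without resolvability, the explicit threshold in [9] is exponential in a power of $s$. Kuzjurin [11] obtains asymptotically optimal packings for block sizes $o(\sqrt n)$, but does not arrange the blocks into rounds.

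Miller, Valkov and Abel [2] survey the constructions for the Social Golfer Problem and give solutions for up to 150 players. Orthogonal Latin squares give $g$ rounds when $N(g)\ge s-1$, and $N(g)+1$ rounds for any $s\le g$. Beth [10] proves $N(g)\ge g^{1/14.8}$ for all large $g$. For a prime $p$ with $s\le p\le g/2$, the elementary device of using the integers $xm\bmod p$ as shifts in $\mathbb Z_g$ gives $p$ rounds, at most half the counting bound. Schmand, Schröder and Vargas Koch [3] analyze greedy scheduling. Harvey and Winterer [12] study the link between golfer schedules and orthogonal Latin rectangles, which we use in Corollary III.4.

The closest work is that of Kumar, Maitra and Roy [4], motivated by approximately unbiased bases in quantum information. For a prime power $q$ and constants $0\le f\le e$, they obtain a number of rounds of order $q$ when $g=q+f$ and $s=q-e$. The idea of reshaping a plane of order below $g$ already appears in their work, and Theorem IV.4 starts from the same parameter setting. Our constructions reach the optimal leading term and allow $e$ and $f$ to grow.

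Several of our tools are classical. Displacement is related to the prolongation and sum composition of Latin squares [13]. Sieve methods were applied to orthogonal Latin squares by Chowla, Erdős and Straus [14]. Rounding a fractional partition by a flow is the method of Baranyai [15].

## VIII. Conclusion

We have shown that the maximum communication gap is asymptotically equal to the counting bound for every number of groups $g$ and every group size up to $g-4g^{0.525}$. The schedules are deterministic, can be built in polynomial time, and lose only $O(g^{0.525})$ rounds.

Two questions remain. We do not determine $T(g,s)$ exactly. We also do not determine its leading term in general when $0\le g-s=O(\Delta(g))$. This window has width $O(g^{0.525})$ unconditionally and $O(\log^2g)$ under Cramér's conjecture. Closing it entirely would determine the asymptotic number of mutually orthogonal Latin squares.
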